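\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\def\bx{\mathbf{x}}
\def\by{\mathbf{y}}
\def\bX{\mathbf{X}}
\def\bY{\mathbf{Y}}
\def\tY{\tilde{\mathbf{Y}}}

\begin{document}

\title{Stochastic-Adversarial Erasure Channels: Capacity With Noisy and Delayed Snooping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Alice sends a message to Bob over a binary erasure channel BEC($q$), $q<1$, using a stochastic encoder without feedback. An online adversary, Calvin, may erase up to a fraction $p\in(0,1/2]$ of her bits. Suresh, Ruzomberka and Love showed that the capacity is $(1-2p)(1-q)$ if Calvin snoops on Bob's reception perfectly. We determine the capacity $C$ when he snoops through an arbitrary finite memoryless link with any delay $\Delta n$, where $n$ is the blocklength. The general answer is a variational formula. Call the link balanced if the probability $\alpha$ that it certifies a random erasure does not depend on the bit sent. For balanced links, $C$ is the least of $(1-p)(1-q)$, $1-2p$ and $(1-\alpha)(1-2p)+\Delta\min\{\alpha,1-\alpha\}$. For balanced links with $C<(1-p)(1-q)$, which include perfect snooping, we also show that tolerating a small error probability $\epsilon$ raises the capacity by at least $\epsilon^{2+o(1)}$ and at most $4p\epsilon$.
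\end{abstract}

\section{Introduction}

Errors on a communication link may come from random noise, from a jammer, or from both. A jammer who acts during the transmission is called \textit{causal} or \textit{online} \cite{LJD,DJLS}. If he can erase a fraction $p\le1/2$ of the bits and there is no other noise, the capacity is $1-2p$. The converse is due to Bassily and Smith \cite{BS}, and the codes to Chen, Jaggi and Langberg \cite{CJL}.

Suresh, Ruzomberka and Love \cite{SRL} (see also the journal version \cite{SRWL}) placed a BEC($q$) after the jammer, Calvin, and let him see every past symbol received by Bob. They call this \textit{feedback snooping}. Their main result \cite[Theorem 1]{SRL} is that the capacity equals $(1-2p)(1-q)$. We relax two assumptions behind that theorem:
\begin{itemize}
\item \textbf{Perfect snooping} - Their attack uses the exact positions of Bob's erasures. Here Calvin sees Bob's reception through a noisy link and after a delay.
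\item \textbf{Vanishing error} - At rate $\delta$ above capacity, the converses of \cite{BS,SRL} force an error probability of only $\delta^{O(1/\delta)}$. We ask how large the error really is.
\end{itemize}
Our results are the following.
\begin{itemize}
\item We give a variational formula for the capacity, for every finite memoryless link and every delay (Theorem \ref{general}). The link matters only through its probabilities of making Calvin \textit{certain} of an erasure.
\item For balanced links, where this probability is the same for both inputs, we solve the formula in closed form (Theorem \ref{balanced}). Theorem 1 of \cite{SRL} is a special case.
\item For balanced links with capacity below $(1-p)(1-q)$, the best error probability at a small distance $\delta$ above capacity lies between $\delta/(4p)$ and $\delta^{1/2-o(1)}$ (Theorem \ref{eps}). This covers the channels of \cite{BS} and \cite{SRL}. The exact exponent is left open.
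\end{itemize}

Zhang, Jaggi, Langberg and Sarwate \cite{ZJLS} study general causal channels, but their converse needs the jammer to be able to compute the output. Delayed \cite{delay} and myopic \cite{myopic} jammers have an impaired view of the \textit{input}, whereas Calvin sees the input perfectly. Our attacks follow the two-phase pattern of \cite{LJD,DJLS,BS,SRL}. Codes with a fresh private key in each chunk come from \cite{CJL}, and chunkwise compositions are used as in \cite{ZJLS}. The new ingredients are a stopping-time argument that follows each wrong codeword through Calvin's changing knowledge, and a code that decides between two messages by the order of randomly timed events. A hidden random time plays a related role in fair two-party computation \cite{GK}.

\section{Channel Models}

Throughout, $0<p\le1/2$, $0\le q<1$, $\Delta\ge0$ and $D=\lfloor\Delta n\rfloor$. At time $k\le n$, Alice sends $x_k\in\{0,1\}$ and Calvin chooses $a_k\in\{0,1\}$, subject to $\sum_ka_k\le pn$. If $a_k=1$, Bob receives the erasure $y_k=\Lambda$. Otherwise $y_k=\Lambda$ with probability $q$, and $y_k=x_k$ with probability $1-q$, independently of the past.

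The \textit{snooping link} is a memoryless channel $V$ from $\{0,1,\Lambda\}$ to a finite set. It produces $z_k\sim V(\cdot|y_k)$. Calvin knows the code. He chooses $a_k$ from $x_1,\dots,x_k$, from $z_1,\dots,z_{k-1-D}$, and from private randomness. Alice has no feedback, and Bob sees only $\by$.

Position $k$ is \textit{flagged} if $a_k=0$ and $V(z_k|x_k)=0$. Such a position is certainly erased. Given the past, $a_k=0$ and $x_k=x$, a flag has probability
\[
\alpha_x=q\sum_{z:V(z|x)=0}V(z|\Lambda)\le q .
\]
The link is \textit{balanced} if $\alpha_0=\alpha_1$, and we then write $\alpha$ for this value. The model of \cite{SRL} has $\alpha=q$ and $\Delta=0$. A link that forwards $y_k$ with probability $s$, and otherwise outputs a blank, has $\alpha=qs$. A link whose transition probabilities are all positive has $\alpha=0$. A link that reports only whether $y_k=1$ has $(\alpha_0,\alpha_1)=(0,q)$.

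\textit{Notation and Definitions:} A code of rate $R$ has $2^{nR}$ messages and an encoder with private randomness. As in \cite{SRL}, $P_e$ is the error probability maximized over messages and over Calvin's strategies. The $\epsilon$-capacity $C_\epsilon$ is the supremum of the rates of code sequences with $\limsup_nP_e\le\epsilon$, and $C=C_0$. Our converses hold even for a uniform message $U$ unknown to Calvin.

A word is \textit{consistent} with $\by$ if it agrees with $\by$ at all unerased positions. A message is consistent if one of its codewords is. Logarithms are binary, $h_2$ is the binary entropy, and $r^+=\max\{r,0\}$. ``With high probability'' (w.h.p.) means with probability $1-o(1)$. We suppress rounding to integers, which affects only $o(n)$ terms.

\section{Results for Vanishing Error}

\subsection{Arbitrary Links}

Let
\[
\varphi(m_0,m_1)=(m_0+m_1)\,h_2\Big(\frac{m_1}{m_0+m_1}\Big),\quad\varphi(0,0)=0 .
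\]
This function is continuous, concave and nondecreasing in each argument. For a distribution $\pi=(\pi_0,\pi_1)$, masses $0\le w_x\le\pi_x$ and probabilities $e=(e_0,e_1)$, put
\begin{align*}
I_e(\pi,w)&=h_2(\pi_1)-\varphi(m_0,m_1),\\
m_x&=w_x+e_x(\pi_x-w_x).
\end{align*}
This is the mutual information when Calvin erases mass $w_x$ of symbol $x$ and the rest is erased with probability $e_x$. We write $I_q$, $I_\alpha$, $I_0$ for $e=(q,q)$, $(\alpha_0,\alpha_1)$, $(0,0)$, and set $|w|=w_0+w_1$.

A \textit{profile} is a distribution-valued function $\pi$ on $[0,1]$ that is constant on each of $K$ equal intervals, for some $K$. The corresponding $K$ parts of the block are its \textit{chunks}. A \textit{plan} consists of a time $\tau\in[0,1]$ and measurable masses $0\le w_x\le\pi_x$ on $[0,\tau]$. Its cost and value are
\begin{align}
\mathrm{cost}(\tau,w)&=\int_0^\tau|w|+\int_\tau^12\pi_0\pi_1,\label{cost}\\
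\mathrm{val}(\tau,w)&=\int_0^{(\tau-\Delta)^+}\!\!I_\alpha(\pi,w)+\int_{(\tau-\Delta)^+}^{\tau}\!\!I_0(\pi,w).\nonumber
\end{align}
Define
\begin{align*}
R_1(\pi;p)&=\inf_{\mathrm{cost}(1,w)\le p}\int_0^1I_q(\pi,w),\\
R_2(\pi;p)&=\inf_{\mathrm{cost}(\tau,w)\le p}\mathrm{val}(\tau,w).
\end{align*}

\begin{theorem}\label{general}
For every finite memoryless link and every $\Delta\ge0$,
\begin{equation}\label{formula}
C=\sup_{\text{profiles }\pi}\min\{R_1(\pi;p),R_2(\pi;p)\}.
\end{equation}
\end{theorem}

\begin{rem}
The term $R_1$ measures what Bob learns. The term $R_2$ measures what he would have learned by time $\tau$ if the only erasures were those of which Calvin is then certain. A link that identifies erasures almost perfectly, but never with certainty, gives the same capacity as no link.
\end{rem}

\begin{proof}
Both directions use a continuity property.

\begin{lemma}\label{cont}
$R_1(\pi;p)$ and $R_2(\pi;p)$ are continuous at every $p>0$, uniformly in $\pi$.
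\end{lemma}
\begin{proof}
Both are nonincreasing in $p$. Given a plan and $\lambda\in(0,1)$, replace $w$ by $\lambda w$. Move $\tau$ to a point $\tau'\ge\tau$ at which the second integral in \eqref{cost} is multiplied by $\lambda$, and set $w=0$ on $(\tau,\tau']$. The cost is multiplied by $\lambda$.

The effect of scaling $w$ on the integrands vanishes uniformly as $\lambda\to1$. On $[0,\tau]$, moving $\tau$ can only replace $I_0$ by $I_\alpha\le I_0$. The new interval contributes at most
\[
\int_\tau^{\tau'}h_2(\pi_1)\le\int_\tau^{\tau'}2\sqrt{\pi_0\pi_1}\le\sqrt{1-\lambda},
\]
by the Cauchy--Schwarz inequality.
\end{proof}

\textbf{Converse:} Fix times $t$ and $t_0\le(t-D)^+$, and an event $\mathcal C$ determined by the codeword $\bX$. Calvin attacks in two phases, and stops if his budget runs out.
\begin{itemize}
\item \textbf{Erase and Snoop}: For $k\le t$ he erases independently, with a probability depending only on $k$ and $x_k$. He then forms $\tY$ from $X_1,\dots,X_t$ by writing $\Lambda$ at his own erasures and at the flagged positions up to $t_0$. He knows $\tY$ at time $t+1$.
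\item \textbf{Push}: He draws $(U',\bX')$ from the conditional law of $(U,\bX)$ given $\tY$ and $\mathcal C$, when this law is defined. He erases each $k>t$ with $X_k\ne X'_k$.
\end{itemize}

\begin{lemma}\label{push}
Let $\omega<p$. Suppose that, given $\mathcal C$:
(i) $U'\ne U$ w.h.p.;
(ii) the first phase uses at most $\omega n$ erasures w.h.p.;
(iii) the expected number of $k>t$ with $X_k\ne X_k'$ is at most $dn$. Then
\[
P_e\ge\frac{P(\mathcal C)}2\Big(1-\frac d{p-\omega}\Big)-o(1).
\]
\end{lemma}
\begin{proof}
Condition on $\mathcal C$, and first ignore the budget. Given $(U,\bX,\tY)$, the outputs $Y_1,\dots,Y_t$ are independent, and the law of $Y_k$ depends only on $k$ and $\tilde Y_k$. Hence $(U,\bX)$ and $(U',\bX')$ are i.i.d.\ given $\tY$ and these outputs. The push treats the two pairs symmetrically, so exchanging them preserves their joint law with $\bY$.

Consider the symmetric event that $U\ne U'$ and the two suffixes differ in at most $(p-\omega)n$ positions. By Markov's inequality it has probability at least $1-d/(p-\omega)-o(1)$. Bob errs on at least half of it. On this event the budget is respected unless the first phase exceeds $\omega n$.
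\end{proof}

Let $R$ exceed the right side of \eqref{formula}. By Lemma \ref{cont}, there are $\eta>0$ and $\xi\in(0,p/3)$ such that
\[
\min_{i=1,2}R_i(\pi;p-3\xi)<R-5\eta\quad\text{for every }\pi .
\]
Fix $K\ge1/\eta$, and divide $[0,1]^K$ into cubes of side at most $\zeta$. The vector of the fractions of ones in the chunks of $\bX$ falls in some cube with probability at least $c=c(K,\zeta)>0$. Pass to a subsequence of blocklengths on which this cube is the same. Let $\mathcal C$ be the event that the vector lies in it, and let $\pi$ be a profile in it.

Suppose first that $R_2(\pi;p-3\xi)<R-5\eta$, and take a plan that shows this. Round $\tau$ up and $(\tau-\Delta)^+$ down to chunk ends $t/n$ and $t_0/n$, extending $w$ by zero. Then average $w$ on each chunk. The cost does not increase. Since $I_e$ is convex in $w$, the value, with $I_\alpha$ now used up to $t_0/n$, increases by at most $2/K$. In the first phase Calvin erases symbol $x$ with probability $w_x/\pi_x$, where $0/0=0$.

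The channel from $\bX$ to $\tY$ is memoryless and constant on chunks. Mutual information is continuous in the input law, uniformly over channels on these alphabets. So we can fix $\zeta<\xi/2$, depending only on $\eta$ and $\xi$, such that the chunk compositions of every $\bx$ in the cube give total mutual information at most $n(R-2\eta)$.

We check (i) by the usual strong converse argument. Let $\mu_\bx$ be the law of $\tY$ when the inputs are independent and distributed as the chunk compositions of $\bx$. There are at most $(n+1)^K$ such laws. Given $\bX=\bx$, the variable $\log(P(\tY|\bx)/\mu_\bx(\tY))$ has mean at most $n(R-2\eta)$ and variance $O(n)$. It is therefore at most $n(R-\eta)$ w.h.p. Also $P(U=u|\mathcal C)\le2^{-nR}/c$. Hence, given $\mathcal C$, any guess of $U$ from $\tY$ is right with probability at most
\begin{equation}\label{guess}
o(1)+(n+1)^K2^{-\eta n}/c=o(1).
\end{equation}
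This applies to the guess $U'$.

Condition (ii) holds with $\omega=\int|w|+\xi$. For (iii), let $\nu_k=P(X_k=1|\tY,\mathcal C)$. Given $\tY$ and $\mathcal C$, the expected suffix distance is $\sum_{k>t}2\nu_k(1-\nu_k)$. The average of $\nu_k$ on a chunk is within $\zeta$ of $\pi_1$. By concavity, (iii) holds with $d=\int_{t/n}^12\pi_0\pi_1+\xi$. As $\omega+d\le p-\xi$, Lemma \ref{push} gives $P_e\ge c\xi/(2p)-o(1)$.

If instead $R_1(\pi;p-3\xi)<R-5\eta$, Calvin averages the corresponding $w$ on chunks and runs the first phase for the whole block. Given $\mathcal C$, he stays within budget w.h.p., and \eqref{guess} holds with $\bY$ in place of $\tY$. Thus $P_e\ge c-o(1)$.

\textbf{Achievability:} Fix $\pi$ and a rate below $R_1(\pi;p)$ and $R_2(\pi;p)$.
\begin{itemize}
\item \textbf{Encoder:} In each chunk Alice draws a fresh private key. She sends a word of the composition prescribed by $\pi$, indexed by the message and the key.
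\item \textbf{Decoder:} Bob outputs the consistent message if there is only one.
\end{itemize}
Appendix \ref{appA} shows that for a random choice of these words, w.h.p.\ no wrong message is consistent, uniformly over messages and strategies. The idea is that a consistent wrong codeword must at some first time enter a short list that Calvin can compute. A member of a short list cannot survive by luck, so from then on Calvin must erase its disagreements himself. This produces a plan that contradicts the definition of $R_2$.
\end{proof}

\subsection{Balanced Links}

For a balanced link, let
\[
B(p)=\min\big\{1-2p,\;(1-\alpha)(1-2p)+\Delta\min\{\alpha,1-\alpha\}\big\}.
\]

\begin{theorem}\label{balanced}
For a balanced link,
\[
C=\min\{(1-p)(1-q),\,B(p)\}.
\]
At rates $R>(1-p)(1-q)$, every code sequence has $P_e\to1$. At rates $C<R\le(1-p)(1-q)$, every code sequence has
\[
\liminf_nP_e\ge\frac{R-C}{4p}.
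\]
\end{theorem}

\begin{rem}
Taking $\alpha=q$ and $\Delta=0$ recovers \cite[Theorem 1]{SRL}. If Calvin sees each output without delay, but only with probability $s$, the capacity is $\min\{(1-p)(1-q),(1-2p)(1-qs)\}$. The factor $\min\{\alpha,1-\alpha\}$ reflects two ways to handle a delay. Calvin can treat the last $D$ symbols as received, or he can erase them all.
\end{rem}

\begin{proof}
\textbf{Converse:} If an erasure pattern is independent of $(U,\bX)$ and leaves at most $n(R-\eta)$ bits, then any guess of $U$ from these bits is right with probability at most $2^{-\eta n}$. When $R>(1-p)(1-q)$, erasing the first $pn$ symbols therefore forces $P_e\to1$.

Now let $B(p)<R\le(1-p)(1-q)$ and $0<\xi<R-B(p)$. Use Lemma \ref{push} with the sure event $\mathcal C$, with $t=\tau n$ and $t_0=(t-D)^+$, and with one of two first phases.
\begin{itemize}
\item Calvin erases nothing. Here $\omega=0$ and $\tau=1-2p+\xi$. W.h.p.\ $\tY$ has $n\min\{\tau,(1-\alpha)\tau+\alpha\Delta\}+o(n)$ unerased bits.
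\item He erases the last $D$ of the first $t$ symbols. Here $\omega=\Delta$ and $\tau=1-2p+2\Delta+\xi$. W.h.p.\ $\tY$ has $n(1-\alpha)(1-2p+\Delta+\xi)+o(n)$ unerased bits.
\end{itemize}
One of the two displayed fractions is at most $B(p)+\xi<R$, and he uses that choice. It is admissible because $R\le(1-\alpha)(1-p)$. In the first case this gives $\tau<1$. In the second it gives $\Delta+\xi<p$, so that $\omega<p$ and $\tau<1$.

Since the link is balanced, the erasure pattern of $\tY$ is independent of $(U,\bX)$, and (i) holds. Condition (ii) is immediate. Two conditionally i.i.d.\ bits differ with probability at most $1/2$, so (iii) holds with $d=(1-\tau)/2=p-\omega-\xi/2$. Thus $P_e\ge\xi/(4p)-o(1)$. Let $\xi\uparrow R-B(p)$.

\textbf{Achievability:} Use the uniform profile. Since $\varphi(m_0,m_1)\le m_0+m_1$, we have $I_{(e,e)}\ge(1-e)(1-|w|)$. Hence $R_1\ge(1-p)(1-q)$.

For a plan of cost at most $p$, let $W=\int|w|$. Then $\tau\ge1-2p+2W$. If $\tau\le\Delta$, the value is at least $\tau-W\ge1-2p$. Otherwise let $W'\in[0,\Delta]$ be the part of $W$ spent on $[\tau-\Delta,\tau]$. The value is at least
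\begin{multline*}
(1-\alpha)(\tau-W)+\alpha(\Delta-W')\\
\ge(1-\alpha)(1-2p)+(1-\alpha)W'+\alpha(\Delta-W').
\end{multline*}
So $R_2\ge B(p)$, and Theorem \ref{general} applies.
\end{proof}

\begin{corollary}
Let $0<p<1/2$ and $0<q<1$. For any finite memoryless link, $C=(1-2p)(1-q)$ if $\Delta=0$ and $\alpha_0=\alpha_1=q$. In every other case $C$ is strictly larger.
\end{corollary}
\begin{proof}
The equality is Theorem \ref{balanced}. Otherwise take the uniform profile, for which $R_1\ge(1-p)(1-q)$. Put $\bar\alpha=(\alpha_0+\alpha_1)/2$. Since $I_0\ge I_\alpha\ge I_q$, a plan of cost at most $p$ has value at least $(1-q)(1-2p+W)$. Since $I_\alpha\ge1-\bar\alpha-|w|$ and $I_0\ge1-|w|$, its value is also at least
\[
(1-\bar\alpha)(1-2p)+\bar\alpha\min\{1-2p,\Delta\}-W .
\]
The second bound gives a fixed gain over $(1-2p)(1-q)$ for small $W$. The first gives one for all other $W$.
\end{proof}

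\section{Results for a Fixed Error Probability}

Guessing from a decoded list can beat capacity if one accepts a large error probability, as noted for bit-flips in \cite{LJD}. A guess between two candidates already fails half of the time. The next theorem gives a gain at every positive error probability, however small.

\begin{theorem}\label{eps}
Let the link be balanced and let $0<\epsilon<1$. If $C=(1-p)(1-q)$, then $C_\epsilon=C$. Otherwise
\[
C+\epsilon^2\,2^{-c\sqrt{\log(2/\epsilon)}}\le C_\epsilon\le C+4p\epsilon,
\]
where $c$ depends only on $p,q,\alpha,\Delta$.
\end{theorem}

\begin{rem}
The second case contains the model of \cite{SRL} for all $0<p\le1/2$ and $0\le q<1$.
\end{rem}

\begin{proof}
\textbf{Converse:} Both upper bounds follow from the error estimates in Theorem \ref{balanced}.

\textbf{Achievability:} We end the block with a code that separates any two given messages, even if Calvin erases slightly more than half of it. The following lemma is proved in Appendix \ref{appB}.

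\begin{lemma}\label{tail}
Let $b\ge32$ be a power of two, let $r\ge1$ be an integer, and put $\delta=1/(4(r+2)b^{r+2})$. For $2^{O(m)}$ messages and large $m$, there is a stochastic code of length $m$ with the following property. Each output defines a relation ``defeats'' under which no two messages defeat each other. If $u$ is sent and $u'\ne u$, the probability that Calvin erases at most $(\frac12+\delta)m$ symbols and $u$ fails to defeat $u'$ is at most
\[
(24/b)^{r/2}+o(1).
\]
This holds uniformly over $u$, $u'$ and all causal strategies, even with perfect snooping.
\end{lemma}

Assume $C=B(p)<(1-p)(1-q)$. Set
\[
\beta=\tfrac14\min\{p,(1-p)(1-q)-C\},\qquad L=\lceil6/\beta\rceil,
\]
and $R=C+(1-\alpha)\beta\delta$. Alice sends her message twice, with independent randomness. The \textit{head} has length $(1-\beta)n$ and uses the code of Appendix \ref{appA} with the uniform profile. The \textit{tail} has length $m=\beta n$ and uses Lemma \ref{tail}. Bob lists the messages consistent with the head. He outputs the one that defeats all the others on the list.

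Design the head for the budget $pn-(\frac12+\delta)m$ and the delay $D$. By the proof of Theorem \ref{balanced}, it supports every rate, normalized by $n$, below
\[
\min\{(1-\beta-p)(1-q),\,B(p-\beta\delta)\}.
\]
The first term is at least $C+3\beta$, and the second is at least $C+2(1-\alpha)\beta\delta$. So $R$ is supported. Compare Calvin's strategy with the one that stops at the head's budget. It follows that w.h.p.\ either the list contains only the true message, or he has at most $(\frac12+\delta)m$ erasures left for the tail.

Even if he spends everything on the head, w.h.p.\ it retains $n(R+2\beta)-o(n)$ bits. For the uniform profile, \eqref{rho0} gives $\rho_0(S,\bx)\ge|S|-O(\log n)$. Lemma \ref{code}(a), applied also with $\beta$ in place of $\eta$, then bounds the list size by $L$.

Given the history of the head, the list is fixed and Calvin acts causally on the tail. Therefore
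\[
P_e\le L(24/b)^{r/2}+o(1).
\]
Take $r=\lceil\sqrt{\log(L/\epsilon)}\,\rceil$, and let $b$ be the least power of two that is at least $24(L/\epsilon)^{2/r}$. Then $\limsup P_e\le\epsilon$ and
\[
b^{r+2}\le48^{r+2}\,2^{4r}(L/\epsilon)^2 .
\]
This gives the stated bound on $R-C=(1-\alpha)\beta\delta$.
\end{proof}

\section{Conclusion}

We found the capacity of the BEC with an online eraser for every finite memoryless snooping link and every delay. Only the erasures of which the adversary is certain help his push. For balanced links we obtained a closed form, together with bounds on the $\epsilon$-capacity. The exponent of $\epsilon$ in Theorem \ref{eps}, which lies between $1$ and $2$, remains open. We have not treated noisy snooping for bit-flips.

\appendices

\section{Proof of Theorem \ref{general}: Achievability}\label{appA}

Let $0<R<\min_iR_i(\pi;p)$. By Lemma \ref{cont}, choose $\eta>0$ with
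\begin{equation}\label{slack}
R_1(\pi;p)>R+3\eta,\qquad R_2(\pi;p+3\eta)>R+4\eta .
\end{equation}
Subdivide the chunks so that $K\ge1/\eta$, and put $N=n/K$.

\textbf{Random Code Distribution}: Let $\mathcal A$ be the set of words whose chunks have the compositions given by $\pi$. For each message, each chunk and each of $n^6$ keys, draw an independent uniform word of length $N$ with that chunk's composition. A message thus has $n^{6K}$ codewords, each uniform on $\mathcal A$. Alice chooses her $K$ keys independently and uniformly.

\textbf{Scores}: For $\bx,\bx'\in\mathcal A$ and a set $S$ of positions, let $d_S(\bx,\bx')$ be the Hamming distance on $S$. Let $F_S(d)$ be the fraction of words of $\mathcal A$ within distance $d$ of $\bx$ on $S$. Define
\begin{align*}
\rho(S,\bx,\bx')&=-\log F_S(d_S(\bx,\bx')),\\
\rho_0(S,\bx)&=-\log F_S(0).
\end{align*}
These depend on $\bx$ only through its restriction to $S$. Suppose a chunk has $Nm_x$ positions outside $S$ at which $\bx$ equals $x$. Counting words of a given composition gives
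\begin{equation}\label{rho0}
\rho_0(S,\bx)=N\sum_{\text{chunks}}\big[h_2(\pi_1)-\varphi(m_0,m_1)\big]+O(\log n),
\end{equation}
and each summand is nonnegative.

If a word of $\mathcal A$ disagrees with $\bx$ at a position of $S$, it has a disagreement of the opposite kind in the same chunk. Swapping these two symbols keeps the word in $\mathcal A$ and reduces its distance on $S$. Hence $F_S(d+1)\le(1+n^2)F_S(d)$. With $\kappa=\log(1+n^2)$, we get
\begin{equation}\label{smooth}
\rho_0(S,\bx)\le\rho(S,\bx,\bx')+\kappa\,d_S(\bx,\bx').
\end{equation}
If $S'$ is $S$ with one position added, then $F_{S'}(d)\le F_S(d)\le F_{S'}(d+1)$. So adding or deleting one position changes $\rho$ by at most $\kappa$.

\textbf{Code Properties}: Let $\mathcal L(S,\bx)$ be the set of messages having a codeword $\bx'$ with $\rho(S,\bx,\bx')\ge n(R+\eta)$. In a given chunk, call a key of $u$ \textit{bad for} $u'$ if its word is within distance $(2\pi_0\pi_1-\eta)N$ of some word of $u'$ for that chunk.

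\begin{lemma}\label{code}
For any fixed $\eta>0$ and $K$, the random code satisfies the following w.h.p.

(a) $|\mathcal L(S,\bx)|\le\lceil6/\eta\rceil$ for all $S$ and all $\bx\in\mathcal A$.

(b) In each chunk, for all $u\ne u'$, at most a fraction $2/n^2$ of the keys of $u$ are bad for $u'$.
\end{lemma}
\begin{proof}
(a) By the definition of $\rho$, a uniform word has score at least $n(R+\eta)$ with probability at most $2^{-n(R+\eta)}$. Different messages are independent. So $\lceil6/\eta\rceil$ of them lie in $\mathcal L(S,\bx)$ with probability at most $(n^{6K}2^{-\eta n})^{\lceil6/\eta\rceil}\le2^{-3n}$ for large $n$. There are at most $4^n$ pairs $(S,\bx)$.

(b) Given the words of $u'$, the keys of $u$ are bad independently. By Hoeffding's inequality for sampling without replacement, each is bad with probability $n^6e^{-\Omega(n)}\le n^{-2}$. A second use of Hoeffding's inequality shows that the bad fraction exceeds $2/n^2$ with probability at most $e^{-2n^2}$. Take a union bound over chunks and pairs of messages.
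\end{proof}

Fix such a code, a message $u$ and a strategy for Calvin.

\textbf{Calvin's Knowledge}: For $0\le t\le n$, let $\mathcal G_t$ consist of Calvin's private randomness, $x_1,\dots,x_t$ and $z_1,\dots,z_{t-D}$. It determines $a_1,\dots,a_t$ and the set
\[
S_t=\{k\le t:a_k=0\}\setminus\{k\le t-D:k\text{ is flagged}\}.
\]
For the analysis we continue for $n$ more steps. At step $t=n+j$, add $y_j$ to the known data, and delete $j$ from the set if $y_j=\Lambda$. Then $S_{2n}$ is the set of Bob's unerased positions. Consecutive sets differ in at most two positions. The list $\mathcal L_t=\mathcal L(S_t,\bx)$ is determined by $\mathcal G_t$.

For $t\le n$, the law of $y_1,\dots,y_t$ given $\mathcal G_t$ is proportional to
\[
\prod_{k\le t}P(y_k|x_k,a_k)\prod_{k\le t-D}V(z_k|y_k),
\]
where the $a_k$ are fixed by the conditioning. This is a product law, and it remains one when outputs are revealed. A position $k\in S_t$ is erased with conditional probability $0$, $q$, or
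\[
\frac{qV(z_k|\Lambda)}{qV(z_k|\Lambda)+(1-q)V(z_k|x_k)},\quad\text{where }V(z_k|x_k)>0 .
\]
The link is finite and $q<1$. So all these probabilities are at most a constant $\theta<1$.

\textbf{Typical Events}: The following hold w.h.p., uniformly over messages and strategies.

$E_1$: In each chunk and for each $x$, consider the positions with $x_k=x$ and $a_k=0$. The numbers of them that are flagged and erased are within $n^{2/3}$ of $\alpha_x$ and $q$ times their number, respectively. This follows from Azuma's inequality.

$E_2$: For every $t\le2n$, every consistent codeword $\bx'$ of a message in $\mathcal L_t$ satisfies
\[
d_{S_t}(\bx,\bx')\le\sqrt n,\quad|\{k>t:x_k'\ne x_k,\ a_k=0\}|\le\sqrt n .
\]
To see this, condition on $\mathcal G_t$ and fix $\bx'$. It is consistent and violates the first bound with probability at most $\theta^{\sqrt n}$. Each later disagreement that Calvin leaves is erased with probability $q$ given the past. So it is consistent and violates the second bound with probability at most $q^{\sqrt n}$. By Lemma \ref{code}(a), only polynomially many pairs $(t,\bx')$ are involved.

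$E_3$: In no chunk is Alice's key bad for a wrong message in a list $\mathcal L_t$ with $t$ before that chunk. The key is independent of these lists, and they contain $O(n)$ messages. By Lemma \ref{code}(b), $E_3$ fails with probability $O(1/n)$.

\textbf{Success of Unique Decoding}: Assume $E_1$, $E_2$ and $E_3$. Suppose that a codeword $\bx'$ of some $u'\ne u$ is consistent. Calvin's empirical erasure masses in the chunks form a plan $(1,w)$ of cost at most $p$. By \eqref{rho0}, $E_1$ and \eqref{slack},
\begin{equation}\label{final}
\rho(S_{2n},\bx,\bx')=\rho_0(S_{2n},\bx)\ge n(R+2\eta).
\end{equation}
The score at $t=0$ is zero. Let $t$ be the first step with $\rho(S_t,\bx,\bx')\ge n(R+\eta)$. Then $u'\in\mathcal L_t$, and the score overshoots by at most $2\kappa$. From $E_2$ and \eqref{smooth},
\begin{equation}\label{entry}
\rho_0(S_t,\bx)\le n(R+\eta)+o(n).
\end{equation}
If $t\ge n$, then $S_t\supseteq S_{2n}$, and \eqref{entry} contradicts \eqref{final}. Hence $t<n$.

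Form a plan with $\tau=t/n$. Let $w$ be Calvin's empirical masses on the chunks contained in $[1,t]$, and zero elsewhere. In every chunk that starts after $t$, events $E_3$ and $E_2$ show that he erased at least $(2\pi_0\pi_1-\eta)N-\sqrt n$ symbols. Therefore
\[
\mathrm{cost}(\tau,w)\le p+\eta+1/K+o(1)\le p+3\eta .
\]
Now apply \eqref{rho0} to $S_t$. By $E_1$, a chunk inside $[1,t-D]$ contributes $NI_\alpha(\pi,w)+o(n)$. A chunk inside $(t-D,t]$ contributes $NI_0(\pi,w)$. At most two other chunks meet $[1,t]$. Thus \eqref{entry} gives
\[
\mathrm{val}(\tau,w)\le R+\eta+2/K+o(1)\le R+4\eta .
\]
This contradicts \eqref{slack}, so no wrong message is consistent. \qed

\section{Proof of Lemma \ref{tail}}\label{appB}

\textbf{Layout}: Let $Q=b^r$. Let $g$ be the largest multiple of $Q-1$ with $(r+1)b^2g^2+g^2\le m$, and put $\ell=b^2g^2$. Note that $g=\Theta(\sqrt m)$. The block consists of a \textit{preamble} of length $\ell$, then $r$ \textit{rounds} of length $\ell$, then a \textit{check word} of length $g^2$. The remaining $O(\sqrt m)$ positions are ignored. Each round has $bg$ \textit{windows} of $bg$ positions. They are grouped into $b$ \textit{bins} of $g$ consecutive windows.

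The $Q$ check words are the words of the simplex code of length $Q-1$ and distance $Q/2$, each repeated $g^2/(Q-1)$ times. Two of them differ in at least $g^2/2+g^2/(2Q)$ positions.

\textbf{Random Code Distribution}: Each message has $m^4$ keys. For each message and key, independently draw a uniform binary \textit{mask} covering the preamble and the rounds. Also draw a uniform position, the \textit{mark}, in every window.

\textbf{Encoding}: Alice picks a uniform key $s$ and sends its mask in the preamble. In round $i$ she picks a fresh uniform window $J_i$. Its mark is her \textit{switch time} $T_i$. She sends the mask before $T_i$, and its complement from $T_i$ to the end of the round. Finally she sends the check word indexed by the bins of $J_1,\dots,J_r$.

\textbf{Comparison}: An \textit{explanation} is a message, a key and a choice of windows whose codeword is consistent with $\by$. One explanation \textit{beats} another if it switches strictly earlier in more than $r/2$ rounds. Message $u$ \textit{defeats} $u'$ if some explanation with message $u$ beats every explanation with message $u'$. Two explanations cannot beat each other, so two messages cannot defeat each other.

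\textbf{Code Properties}: Fix keys $s$ of $u$ and $s'$ of $u'$. Call a window \textit{close} if the mark of $s$ is among its first $g$ positions, or if the mark of $s'$ equals it or precedes it by less than $g$. Call $s$ \textit{good for} $u'$ if, for every $s'$:
\begin{itemize}
\item on every interval $I$, the two masks differ in $|I|/2\pm\sqrt{|I|}\log m$ positions;
\item every round has at most $3g$ close windows.
\end{itemize}
Condition on the masks and marks of $u'$. For given $s$ and $s'$, windows are close independently, each with probability at most $2/b$. Hoeffding's inequality and a union bound show that $s$ is good with probability at least $1-1/m$. These events are independent for different $s$. Hence all but a fraction $2/m$ of the keys are good, except with probability $e^{-2m^2}$. So w.h.p.\ this holds for all pairs $u\ne u'$.

For a given message, w.h.p.\ any two of its preambles differ in at least $\ell/3$ positions. We draw twice as many messages as needed and keep only messages with this property. Fix the resulting code, messages $u\ne u'$, and a strategy.

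\textbf{Random Erasures}: Consider any interval, and any word that is a mask of $u$ or $u'$, the complement of one, or a check word. W.h.p., for all these choices at once:
\begin{quote}
$(*)$ If the word is consistent with $\by$ on the interval, then Calvin himself erased all but $\log^2m$ of its disagreements with $\bx$ there.
\end{quote}
Indeed, there are polynomially many choices, and each fails with probability at most $q^{\log^2m}$.

Let $E$ be the event that $s$ is good for $u'$, that $(*)$ holds, that Calvin erases at most $(\frac12+\delta)m$ symbols, and that $u$ does not defeat $u'$. It suffices to show $P(E)\le(24/b)^{r/2}$. On $E$ there is a \textit{rival} explanation with message $u'$ that the true explanation does not beat. Let $s'$ be its key and $T'_i$ its switch times. Then $T_i'\le T_i$ in at least $r/2$ rounds.

\textbf{Calvin's Budget}: On $E$, the true and rival codewords differ in $\ell/2-o(m)$ or more positions of the preamble and of each round. This is because each round splits into at most three intervals, on which each codeword is a mask or its complement. By $(*)$, Calvin spends at least $\ell/2-o(m)$ in each of these $r+1$ segments. Since $m\le(r+2)\ell$, his total spending is at most
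\[
(r+1)\frac\ell2+\frac{g^2}2+\frac{g^2}{4Q}+o(m).
\]
For large $m$ this has three consequences.
\begin{enumerate}
\item The two check words are equal. Hence $T_i$ and $T_i'$ lie in the same bin for every $i$.
\item He spends at most $\ell/2+3g^2/4$ in any one segment.
\item The key $s'$ is the only key of $u'$ consistent with the preamble.
\end{enumerate}
To see the third, suppose there is another such key. The number of positions at which three binary words are not all equal is half the sum of their pairwise distances. For the three preambles this is at least $2\ell/3-o(m)$. By $(*)$, this contradicts the second consequence.

\textbf{Dangerous Windows}: Condition on a good key $s$, on Calvin's randomness, and on the independent noise variables that drive the channel and the link. Only $J_1,\dots,J_r$ remain random. The output of the preamble is now fixed. Either $E$ is impossible, or this output determines $s'$.

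For round $i$, define a \textit{reference run} in which Alice uses the actual $J_1,\dots,J_{i-1}$ but never switches in round $i$. Let $f$ be the first position of the round at which the mask of $s'$ conflicts with the output of this run, with $f=\infty$ if there is none. Call a window \textit{covered} if it is not close and the $g$ positions just before the mark of $s$ are all erased in this run.

Call a window \textit{dangerous} if it is close, or lies in the bin containing $f$, or is among the first $2g$ covered windows. At most $6g$ of the $bg$ windows are dangerous, and this set is determined by $J_1,\dots,J_{i-1}$.

We claim that on $E$, if $T_i'\le T_i$, then $J_i$ is dangerous. We may assume that $J_i$ is not close, so that $T'_i\le T_i-g$. By causality, the real and reference runs agree before $T_i$.

If $f<T_i$, the rival must have switched by time $f$. Then $T'_i\le f<T_i$, so $f$ lies in the bin of $J_i$.

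If $f\ge T_i$, then in this round the rival's mask is consistent before $T_i$, and its complement is consistent from $T_i-g$ on. Hence the $g$ positions before $T_i$ are erased, and $J_i$ is covered. Apply $(*)$ to the rival's mask before $T_i$ and to its complement from $T_i$ on. It shows that Calvin erased at least $\ell/2-o(m)$ positions of the round at which the two masks \textit{differ}. Next apply $(*)$ to the complement of the true mask on the erased stretch of each covered window up to $J_i$. In each such window he erased at least $g/2-o(g)$ positions at which the masks \textit{agree}. If there are $\nu$ such windows, then
\[
\nu\,(g/2-o(g))\le3g^2/4+o(m).
\]
Thus $\nu\le2g$ for large $m$, and the claim holds.

\textbf{Error Probability}: Given the earlier windows, $J_i$ is dangerous with probability at most $6/b$. On $E$ this happens in at least $r/2$ rounds. A union bound over sets of rounds gives
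\[
P(E)\le2^r(6/b)^{r/2}=(24/b)^{r/2},
\]
which proves the lemma. \qed

\end{document}
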